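# Knightian Robustness of Single-Minded Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider auctions of $m$ goods among $n\ge3$ single-minded *Knightian* players. Each privately knows the bundle he wants, knows its value only approximately, and avoids dominated strategies.

We show that the VCG mechanism with single-minded bids can lose a factor $\min\{n,m\}$ of the social welfare under arbitrarily small uncertainty. We then ask how well any truthful mechanism can do, if it takes single-minded bids and gives each player his declared bundle or nothing. When values are known within a fixed factor $\rho>1$ and $m\ge n^9$, the best ratio of such a mechanism, randomization allowed, is $\Theta\big(n^{(\rho-1)/(2\rho-1)}\big)$. By contrast, a deterministic mechanism that accepts bids on *nested* bundles has ratio $\rho^2$, without knowing $\rho$.

# 1 Introduction

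In [CMZ14a], Chiesa, Micali and Zhu prove that weakly dominant-strategy truthful mechanisms for single-parameter domains are robust: a player who can only place his value in an interval has no undominated bid outside it. Their model makes public the set of allocations that satisfy each player.

We ask what happens when this set is *private*, although the player himself knows it perfectly. The basic example is the single-minded auction [LOS02]. Footnote 3 of [CMZ14a] asserts that robustness carries over, and that VCG loses at most $2\min\{n,m\}\delta$ when values are known within an additive $\delta$. We prove three theorems, all for $n\ge3$.

1. The assertion fails for VCG with single-minded bids. A player may *pad* his bundle with goods that he knows to be worthless to him. (The theorem of [CMZ14a] itself is unaffected.)

2. Other truthful mechanisms also pay a polynomial price. Suppose that values are known within a fixed factor $\rho>1$ and that $m\ge n^9$. Among possibly randomized truthful mechanisms that take single-minded bids and award only declared bundles, the optimal ratio is $\Theta(n^{(\rho-1)/(2\rho-1)})$. For $\rho=2$ this is $\Theta(n^{1/3})$, whereas VCG has ratio $4$ if the bundles are public, and ratio $1$ if the values are known exactly.

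3. The asserted guarantee, and the ratio $\rho^2$, are attained by a mechanism that extends VCG with additional bids. No player who knows his value would use these bids.

**Related work.** Multiplicative inaccuracy comes from [CMZ12], which finds the optimal guarantees for a single good. For unrestricted combinatorial auctions, [CMZ14b] shows that VCG can lose $(2^m-3)\delta$. That bound concerns one mechanism and vanishes with $\delta$. The loss in our first theorem does not vanish, and our second theorem covers a class of mechanisms. Under regret minimization, VCG performs well [CMZ14c].

Babaioff, Lavi and Pavlov [BLP09] study private bundles and undominated strategies for players who know their values, and we adapt their notion of a guarantee. Bosshard and Seuken [BS20] show that, under non-truthful payment rules, a single-minded player can use bids on unwanted goods to adapt to his opponents' bids. Padding serves a similar purpose here, but inside truthful mechanisms.

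# 2 Model

There are $n\ge3$ players and a set $[m]$ of goods. A *valuation* is a pair $(S,\theta)$ with $\varnothing\ne S\subseteq[m]$ and $\theta>0$. It assigns value $\theta$ to the supersets of $S$, and $0$ to all other bundles. Player $i$ has true valuation $(S_i^*,\theta_i^*)$. Utilities are quasi-linear and players are risk-neutral.

## 2.1 Knightian Valuation Uncertainty

We follow [CMZ14a].

**Definition 2.1.** *Player $i$ knows only $S_i^*$ and a* candidate set *$K_i\ni\theta_i^*$, with $0<\inf K_i\le\sup K_i<\infty$. The set $K_i$ is* $\delta$-approximate *if $\sup K_i-\inf K_i\le\delta$, and* $\rho$-bounded *if $\sup K_i\le\rho\inf K_i$.*

When discussing one player, we write $S$ for his true bundle and $K$ for his candidate set, and we put $a=\inf K$ and $b=\sup K$. We write $U(\theta,B;t)$ for his expected utility when his value is $\theta$, he plays $B$, and his opponents play $t$.

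## 2.2 Social Welfare, Mechanisms, and Knightian Dominance

**Social welfare.** SW is the sum of the true values of the allocated bundles, and MSW is its maximum over all allocations.

**Dominance.** A possibly mixed strategy $\sigma$ *dominates* a pure strategy $B$ if $U(\theta,\sigma;t)\ge U(\theta,B;t)$ for all $\theta\in K$ and all $t$, with strict inequality for some $\theta\in K$ and some $t$.

In an infinite mechanism, a guarantee about undominated strategies can hold vacuously. We exclude this as in [BLP09].

**Definition 2.2.** *A set $D$ of pure strategies is* safe *for a player if each of his pure strategies outside $D$ is dominated by a mixture of strategies in $D$.*

*A mechanism has* ratio $R$ at inaccuracy $\rho$ *if one can choose a safe set $D_i(S,K)$ for each player $i$, bundle $S$ and $\rho$-bounded $K$, so that $\mathbb E[\mathrm{SW}]\ge\mathrm{MSW}/R$ whenever each player $i$ has $\theta_i^*\in K_i$ and plays in $D_i(S_i^*,K_i)$.*

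A safe set contains every undominated strategy, so ratio $R$ implies the same guarantee in undominated strategies. The two guarantees coincide if every dominated strategy is dominated by a mixture of undominated ones.

**Exact truthful mechanisms.** In an *exact* mechanism [LOS02], each player bids one pair $(T,c)$. The mechanism chooses, possibly at random, a set of winners that is *feasible*, meaning that their declared bundles are disjoint. Winners receive their declared bundles and the others receive nothing. The mechanism is *truthful* if bidding the truth always maximizes the expected utility of a player who knows his valuation. All mechanisms are assumed measurable.

Fix a player in an exact truthful mechanism, and let $x(T,c;t)$ be his probability of winning. By [Mye81, AT01], $x$ is non-decreasing in $c$, and his expected price is
$$c\,x(T,c;t)-u(T,c;t),\qquad\text{where }u(T,c;t)\stackrel{\text{def}}=\int_0^c x(T,z;t)\,dz, \tag{2.1}$$
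plus a term independent of $c$. That term is also independent of $T$, since a player with arbitrarily small value can declare any bundle. It affects neither dominance nor welfare, so we drop it. Prices are then non-negative, and
$$U(\theta,(T,c);t)=u(T,c;t)-(c-\theta)\,x(T,c;t)\qquad\text{if }T\supseteq S, \tag{2.2}$$
while $U\le0$ if $T\not\supseteq S$.

The right side of (2.2) is non-decreasing in $c$ for $c\le\theta$, and non-increasing for $c\ge\theta$. Hence *clipping* $c$, that is, replacing it by the nearest point $c'$ of $[a,b]$, never hurts when $T\supseteq S$. It strictly helps if $x(T,\cdot\,;t)$ is non-constant on the open interval between $c$ and $c'$. This is the argument of [CMZ14a].

# 3 The First Theorem

Here VCG is the exact mechanism that maximizes the declared welfare, breaks ties arbitrarily, and charges each winner his externality.

> **Theorem 1.** *In VCG, every bid $(T,c)$ with $T\supseteq S$ and $a<c<b$ is undominated. Consequently, for all $\delta,V>0$ there are an auction with every $K_i=[V,V+\delta]$ and an undominated profile for which $\mathrm{SW}=V$ and $\mathrm{MSW}=\min\{n,m\}V$.*

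**Discussion.** Padding makes a player lose in some situations where he would otherwise win. If the price in such a situation lies between $a$ and $b$, he cannot tell whether losing is bad.

**Proof.** Let $\sigma$ be at least as good as $(T,c)$ for all $\theta\in K$ and all $t$. We show that $\sigma$ equals $(T,c)$ almost surely.

Let all opponents bid $([m],p)$. If $a<p<c$, take $\theta\in K$ above $p$. Then $(T,c)$ earns $\theta-p$, the most possible. To match it, $\sigma$ must almost surely declare a superset of $S$ and a value of at least $p$. If $c<p<b$, take $\theta\in K$ below $p$. Then $(T,c)$ earns $0$, again the most possible, so $\sigma$ almost surely declares a value of at most $p$. Letting $p\to c$ from both sides, $\sigma$ is supported on bids $(T',c)$ with $T'\supseteq S$.

For $e\notin T$, let all opponents bid $(\{e\},2b)$. Then $(T,c)$ wins for free, while $(T',c)$ loses if $e\in T'$. Thus $T'\subseteq T$ almost surely.

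For $e\in T\setminus S$, let one opponent bid $(\{e\},2b)$, and let the others bid $(\{e'\},p)$ with $e'\in S$ and $a<p<c$. Take $\theta\in K$ below $p$. Then $(T,c)$ earns $0$, as does $(T',c)$ if $e\in T'$. If $e\notin T'$, it earns $\theta-p<0$. Thus $T'=T$ almost surely.

For the consequence, let every player want a single good at true value $V$, with $\min\{n,m\}$ distinct goods wanted. Let everyone bid $([m],V+\delta/2)$. Only one player wins. ∎

# 4 The Second Theorem

> **Theorem 2.** *Let $\rho>1$.*
>
> *(a) If $n$ exceeds an absolute constant and $m\ge n^9$, then every exact truthful mechanism, randomized or not, with ratio $R$ at inaccuracy $\rho$ satisfies*
> $$R\ge\tfrac1{154}\,(n/\rho)^{(\rho-1)/(2\rho-1)}.$$
>
> *(b) For all $n\ge3$ and all $m$, some randomized exact truthful mechanism has ratio $C_\rho\,n^{(\rho-1)/(2\rho-1)}$ at inaccuracy $\rho$, where $C_\rho$ depends only on $\rho$. In this mechanism, $\{S\}\times[a,b]$ is safe whenever $K$ is $\rho$-bounded.*

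**Discussion.** In both parts the mechanism may depend on $\rho$, and its running time is unrestricted. We do not know whether exactness can be dropped in (a). Throughout this section, let
$$\alpha=\frac1{\rho-1},\qquad\beta=\alpha+1=\frac{\rho}{\rho-1},\qquad\text{so that}\qquad\frac{\rho-1}{2\rho-1}=\frac1{\beta+1}.$$

The intuition for the exponent is as follows. Consider a player's advantage from declaring a compatible bundle rather than a conflicting one. If this advantage grows faster than the $\beta$-th power of his value, padding becomes a useful hedge. In a suitable random auction, the advantage is $O(R/n)$ at value $1$, and must reach $1$ at value $O(R)$. This forces $R^{\beta}\cdot R/n\gtrsim1$.

One difficulty is that a good mechanism need not deter all padding. We show that it must deter most *large* paddings, and that small paddings are too few to imitate a large random one.

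## 4.1 Proof of Part (a)

Fix the mechanism and its safe sets. We may assume $1\le R\le\sqrt n$. Set
$$V=12R,\qquad k=\lceil6V\rceil,\qquad L=n^3,\qquad w=n^{-2},\qquad r=\lceil18n\ln n\rceil,$$
$$s=\Big\lfloor\frac m{3nkL}\Big\rfloor,\qquad H=kLs,\qquad N=2Ls.$$
For large $n$ we have $k\le73R\le n$, $\;3nH\le m\le6nH$, and $s\ge m/(6n^5)$. Since $m\ge n^9$, for large $n$ we also have
$$\ln(2nm^r)\le2s/n^2. \tag{4.1}$$

**A random auction.** Split the players into $k$ groups, each of size at least $\lfloor n/k\rfloor\ge n/(2k)$. Make the following choices independently.

- Each player $i$ draws $\ell_i$ uniformly from $[L]$, and then a sequence of $\ell_is$ independent uniform elements of $[N]$. Let $Y_i$ be the set of its terms.
- Each group draws a uniform *leader*. His value is uniform in $[V,2V]$. All other members have value $1$.
- Each group $j$ is *free* or *trapped*, with equal probability. If it is free, $z_j$ is drawn uniformly from $[N]$. If it is trapped, $z_j$ is the first term of its leader's sequence.

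Each group has $H$ *hub* goods. There is also a good $(j,l,y)$ for each ordered pair of distinct groups $j,l$ and each $y\in[N]$. These are at most $3kH\le m$ goods, and we place them in $[m]$ by an independent uniformly random injection. The bundle $S_i$ of a player $i$ in group $j$ consists of the hub goods of group $j$ and
$$\{(j,l,y):l\ne j,\ y\in Y_i\}\ \cup\ \{(l,j,z_l):l\ne j\}.$$

Call this player *blocked* if $z_j\in Y_i$. Two members of one group always conflict. Members of different groups conflict exactly when at least one of them is blocked. The leader of a trapped group is blocked, and the leader of a free group is blocked with probability at most $1/2$.

Every $S_i$ has the same distribution $\nu$. Its size lies between $H$ and $3H$, and given its size it is a uniform subset of $[m]$.

Now choose a uniform group $j$. Let $i$ be its leader and $t$ the truthful bids of his opponents. For $c>0$, define
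$$x_0(c)=\mathbb E[x_i(S_i,c;t)\mid j\text{ free}],\qquad x_1(c)=\mathbb E[x_i(S_i,c;t)\mid j\text{ trapped}].$$
Both functions are non-decreasing. Let $f_0(c)=\int_0^cx_0$ and $f_1(c)=\int_0^cx_1$ be the corresponding expectations of $u_i(S_i,c;t)$, and let $\Gamma=f_0-f_1$.

**Claim 4.1.** *$\Gamma(1)\le146R/n$ and $\Gamma(2V)\ge1$.*

*Proof.* If group $j$ is free and its leader bids value $1$, the bid profile is independent of which member is the leader. At most one member wins. Therefore $\Gamma(1)\le x_0(1)\le2k/n\le146R/n$.

Under truthful bidding, at most one leader of a trapped group wins. Hence $\frac k2\cdot\frac1V\int_V^{2V}x_1\le1$, and monotonicity gives $f_1(2V)\le4V/k$.

Unblocked leaders form a feasible set, so $\mathbb E[\mathrm{MSW}]\ge kV/4$. When candidate sets are singletons, truthful bids are undominated, and so belong to the safe sets. Counting separately the non-leaders, the leaders of trapped groups and the leaders of free groups,
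$$\frac{kV}{4R}\le\mathbb E[\mathrm{SW}]\le k+2V+2V\cdot\frac k2\cdot\frac1V\int_V^{2V}x_0\le k+2V+kf_0(2V).$$
Thus $\Gamma(2V)\ge V/(4R)-1-6V/k\ge1$. □

Fix $b>0$ and let $a=b/\rho$. Call a bundle $S$ *loose* for player $i$ if $D_i(S,[a,b])$ contains a bid $(T,c)$ with $T\supseteq S$ and $|T\setminus S|\ge r$.

**Claim 4.2.** *$\sum_{i=1}^n\Pr_{S\sim\nu}[S\text{ is loose for }i]\le R+1$.*

*Proof.* We use a different auction. Draw $n$ sizes as under $\nu$, and give the players uniformly random *disjoint* true bundles of those sizes. This is possible because $3nH\le m$, and each bundle has distribution $\nu$. Each player with a loose bundle has candidate set $[a,b]$ and true value $b$. He makes a bid witnessing looseness, chosen as a function of his bundle alone. Every other player knows that his value is some $\eta>0$, and bids truthfully.

Given a loose player's bundle, the true bundle of a given opponent misses all of his extra goods with probability at most $(1-r/m)^H\le n^{-3}$. So, with probability at least $1-1/n$, the bids of the loose players conflict pairwise.

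In that event $\mathrm{SW}\le b+n\eta$, while MSW is at least $b$ times the number of loose players. Letting $\eta\to0$, this number is at most $R$. Its expectation is therefore at most $R+n\cdot\frac1n$. □

**Claim 4.3.** *Let $h=w(b-a)=wb/\beta$ and $\varepsilon=7R/n$. Then*
$$(1-w)f_0(b)+wf_1(b)-h\,x_1(b)\le f_0(b-h)+\varepsilon wb. \tag{4.2}$$

*Proof.* Return to the random auction, conditioned on the chosen group $j$ being free, and expose everything except $z_j$. This fixes the leader $i$ and his bundle $S=S_i$. Write $t(z)$ for the opponents' bids when $z_j=z$.

Draw $s$ further independent uniform elements $y_1,\dots,y_s$ of $[N]$. Let $T\supseteq S$ be the bundle obtained by appending them to $i$'s sequence. Regard $i$ as having true bundle $S$ and candidate set $[a,b]$, and score each of his bids $B$ by
$$\Pi(B)=\frac{1-w}N\sum_{z=1}^NU(b,B;t(z))+\frac ws\sum_{q=1}^sU(a,B;t(y_q)).$$
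We bound $\mathbb E\,\Pi(T,b)$ from both sides.

*From below.* For uniform $z$, the triple $(i,T,t(z))$ is distributed as $(i,S_i,t)$ is for a free group, except that $\ell_i$ is uniform on $\{2,\dots,L+1\}$. Since the terms of the sequence are exchangeable, $(i,T,t(y_q))$ is distributed as for a trapped group, with the same exception. Each exception costs at most $1/L$ in total variation.

By (2.2), the utility of the bid $(T,b)$ lies in $[0,b]$ when $\theta=b$, and in $[a-b,a]$ when $\theta=a$. Both intervals have length $b$, and $b/L=wb/n$. Hence
$$\mathbb E\,\Pi(T,b)\ge(1-w)f_0(b)+wf_1(b)-h\,x_1(b)-wb/n. \tag{4.3}$$

*From above.* Let $F(\theta)=\frac1N\sum_zu_i(S,\theta;t(z))$. This function is non-negative and $1$-Lipschitz, and $\mathbb EF=f_0$. By truthfulness, every bid satisfies
$$\Pi(B)\le(1-w)F(b)+wa\le F(b-h)+wb. \tag{4.4}$$
We use (4.4) when $S$ is loose for $i$. Each player is the chosen leader with probability at most $2/n$. By Claim 4.2, this case therefore has probability at most $2(R+1)/n\le4R/n$.

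Suppose now that $S$ is not loose. The score $\Pi$ averages utilities at values in $[a,b]$. So, by the definition of a safe set, some $B\in D_i(S,[a,b])$ has $\Pi(B)\ge\Pi(T,b)$. If the bundle of $B$ does not contain $S$, then $\Pi(B)\le0$. Otherwise, after clipping, we may assume that $B$ lies in
$$\mathcal B=\{(S',c):S'\supseteq S,\ |S'\setminus S|<r,\ a\le c\le b\}.$$
This set does not depend on $y_1,\dots,y_s$, and it involves at most $m^r$ bundles.

For a function $g$ on $[N]$, write $\operatorname{err}(g)=\frac1s\sum_qg(y_q)-\frac1N\sum_zg(z)$. Let $g_B(z)=U(a,B;t(z))$. Utility is affine in $\theta$, and $(1-w)b+wa=b-h$. Therefore
$$\Pi(B)=\frac1N\sum_zU(b-h,B;t(z))+w\operatorname{err}(g_B)\le F(b-h)+w\operatorname{err}(g_B).$$
So, when $S$ is not loose,
$$\Pi(T,b)\le F(b-h)+wZ,\qquad\text{where }Z=\max\Big\{0,\ \sup_{B\in\mathcal B}\operatorname{err}(g_B)\Big\}. \tag{4.5}$$

We bound $\mathbb EZ$ by a standard bracketing argument. Fix $S'$. For $c\in[a,b]$, the quantity $g_{(S',c)}(z)$ lies in $[a-b,a]$ and is non-increasing in $c$. Partition $[a,b]$ into at most $n$ intervals, on each of which its average over $z$ varies by at most $b/n$. For each such interval $I$, let $g_I=\sup_{c\in I}g_{(S',c)}$. By monotonicity, the average of $g_I$ is the supremum of the averages. Hence $\operatorname{err}(g_{(S',c)})\le\operatorname{err}(g_I)+b/n$ for all $c\in I$.

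Together with the zero function, the functions $g_I$ for all $S'$ form a family $\mathcal G$ of size at most $2nm^r$. Each takes values in an interval of length $b$. Hoeffding's maximal inequality [BLM13] and (4.1) give
$$\mathbb E\max_{g\in\mathcal G}\operatorname{err}(g)\le b\sqrt{\frac{\ln|\mathcal G|}{2s}}\le\frac bn.$$
Thus $\mathbb EZ\le2b/n$. By (4.4) and (4.5),
$$\mathbb E\,\Pi(T,b)\le f_0(b-h)+(4R+2)\,wb/n.$$
Together with (4.3), this proves (4.2). □

**Completing the proof.** Claim 4.3 holds for every $b>0$. Let $\kappa=1-w/\beta$, so that $b-h=\kappa b$. By monotonicity, $f_0(b-h)\le f_0(b)-h\,x_0(\kappa b)$. Substituting this in (4.2) and dividing by $h$,
$$x_0(\kappa b)-x_1(b)\le\beta\,\Gamma(b)/b+\beta\varepsilon.$$
The function $\Gamma$ is Lipschitz, with $\Gamma'=x_0-x_1$ almost everywhere. Hence, almost everywhere,
$$\big(b^{-\beta}\Gamma(b)\big)'\le b^{-\beta}\big(x_0(b)-x_0(\kappa b)\big)+\beta\varepsilon\,b^{-\beta}.$$

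Integrate from $1$ to $2V$. The last term contributes at most $\beta\varepsilon/(\beta-1)=\rho\varepsilon$. Since $x_0(b)\ge x_0(\kappa b)$, the first term contributes at most
$$\int_0^{2V}\big(x_0(b)-x_0(\kappa b)\big)\,db\le f_0(2V)-f_0(2\kappa V)\le2Vw.$$
Claim 4.1 now gives
$$(24R)^{-\beta}\le\Gamma(1)+2Vw+\rho\varepsilon\le154\,\rho R/n.$$
So $R^{\beta+1}\ge n/(154^{\beta+1}\rho)$, which proves part (a). ∎

## 4.2 Proof of Part (b)

Let $R_0=n^{1/(\beta+1)}$. For integers $j\ge0$, define
$$\pi_j=\big(1-2^{-1/(3\beta)}\big)2^{-j/(3\beta)},\qquad J_j=\Big\lceil R_0\Big(\frac8{\pi_j2^j}\Big)^{1/\beta}\Big\rceil.$$
The $\pi_j$ sum to $1$. Also $J_0\ge2$, and $J_j=1$ for all large $j$.

**The mechanism.** The *top* player is the one who declares the highest value $c_{\max}$, with ties broken by index. With probability $1/2$, he is the only winner. Otherwise he is excluded, and the mechanism proceeds as follows.

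1. Draw $j$ with probability $\pi_j$, and let $\tau_j=c_{\max}/2^{j+1}$.
2. Independently, make each remaining player *eligible* with probability $\min\{1,(c/\tau_j)^\alpha\}$, where $c$ is his declared value.
3. In each of $J_j$ rounds, remove a feasible set of maximum cardinality from the eligible players who remain. The set is empty if nobody remains. Break ties by one uniformly random order on the subsets of $[n]$.
4. Choose one of the $J_j$ removed sets uniformly. Its members win.

Expected prices are given by (2.1). Treating the highest bidder separately and guessing a scale are familiar devices; see, e.g., [DNS06]. Step 2 is what deters padding, and Step 3 keeps the low bidders it admits from displacing the high ones too often.

**Claim 4.4.** *If $K$ is $\rho$-bounded, every bid outside $\{S\}\times[a,b]$ is dominated by a bid in that set. In particular, taking $K$ to be a singleton, the mechanism is truthful.*

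*Proof.* Fix a player and his opponents' bids $t$, which we omit from the notation. If he is the top player, $x(T,c)=1/2$. Otherwise
$$x(T,c)=\frac12\sum_j\pi_j\,q_j(T)\min\{1,(c/\tau_j)^\alpha\},$$
where $q_j(T)\le1/J_j$ is his probability of winning in Step 4, given $j$ and given that he is eligible. While he is not the top player, neither $\tau_j$ nor $q_j(T)$ depends on $c$. Thus $x$ is non-decreasing in $c$, and (2.2) and the clipping argument apply.

We have $q_j(T)\le q_j(S)$ for $T\supseteq S$. Indeed, fix all random choices, and suppose that the player is never removed when he declares $S$. Declaring $T$ creates no new feasible set and preserves those that omit him. So every round removes the same set as before.

For $T\supseteq S$, let $d(z)=x(S,z)-x(T,z)\ge0$. For $z\le c$ we have $d(z)\ge(z/c)^\alpha d(c)$. This is trivial if he is the top player at $c$, since then $d(c)=0$, and otherwise it holds term by term. By (2.2), for $c\in[a,b]$ and $\theta\in K$,
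$$U(\theta,(S,c))-U(\theta,(T,c))=\int_0^cd(z)\,dz-(c-\theta)d(c)\ \ge\ \Big(\frac c\beta-c+\theta\Big)d(c)=\Big(\theta-\frac c\rho\Big)d(c)\ \ge\ 0. \tag{4.6}$$

Now let $(T,c)$ lie outside $\{S\}\times[a,b]$, and let $c'$ be the clipped value.

*Case $T\not\supseteq S$.* The bid earns at most $0$. The bid $(S,a)$ earns at least $0$, and strictly more when all opponents declare values below $a$.

*Case $T=S$.* The bid $(S,c')$ is never worse. Let all opponents declare a value $p$ strictly between $c$ and $c'$. Since $q_0\le1/2$, the function $x(S,\cdot)$ jumps at $p$, so $(S,c')$ is strictly better.

*Case $T\supsetneq S$.* By clipping and (4.6), the bid $(S,c')$ is never worse. Let one opponent declare value $2b$, and let the others bid $(\{e\},b)$ for some $e\in T\setminus S$. Whenever $J_j=1$, we have $q_j(S)=1>q_j(T)$. So $d>0$ on $(0,c']$, and the difference in (4.6), taken at $c'$, is positive for $\theta\in K$ close enough to $b$. □

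**Claim 4.5.** *Let $\mathrm{OPT}$ be the maximum declared welfare. The expected declared welfare of the mechanism is at least $\pi_0^3\,\mathrm{OPT}/(1024R_0)$.*

*Proof.* If $\mathrm{OPT}\le2R_0c_{\max}$, the top player alone contributes at least $\mathrm{OPT}/(4R_0)$. Otherwise, take an optimal set and drop the top player from it. The remaining value is at least $\mathrm{OPT}/2$.

For some $j$, the remaining members with values in $(\tau_j,2\tau_j]$ have total value at least $\pi_j\mathrm{OPT}/2$. Call them *good*, let $k$ be their number, and write $\tau=\tau_j$ and $J=J_j$. Then
$$\tau k\ge\pi_j\mathrm{OPT}/4,\qquad\text{and hence}\qquad k\ge\pi_j2^jR_0.$$
The number inside the ceiling that defines $J$ equals $\big(8n/(\pi_j2^jR_0)\big)^{1/\beta}$, which is at least $(8n/k)^{1/\beta}\ge1$. Therefore
$$J^\beta k\ge8n\qquad\text{and}\qquad J\le16R_0(\pi_j2^j)^{-1/\beta}.$$

Suppose that Step 1 draws this $j$. All good players are eligible. The expected number of eligible players with value below $\tau/J$ is at most $nJ^{-\alpha}\le Jk/8$. With probability at least $1/2$, there are at most $Jk/4$ of them.

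In that event, the removed players have total value at least $\tau k/4$. This is clear if at least $k/2$ good players are removed. If fewer are, then each round removes more than $k/2$ players, because the remaining good players form a feasible set. So at least $Jk/4$ removed players have value at least $\tau/J$.

The expected declared welfare is thus at least
$$\frac12\cdot\pi_j\cdot\frac12\cdot\frac{\tau k}{4J}\ \ge\ \frac{\pi_j^{2+1/\beta}\,2^{j/\beta}}{1024R_0}\,\mathrm{OPT}\ \ge\ \frac{\pi_j^3\,2^{j/\beta}}{1024R_0}\,\mathrm{OPT}\ =\ \frac{\pi_0^3}{1024R_0}\,\mathrm{OPT}.\qquad\square$$

In the safe sets of Claim 4.4, every declared bundle is true, and every declared value is within a factor $\rho$ of the true one. Part (b) follows with $C_\rho=1024\rho^2/\pi_0^3$. ∎

# 5 The Third Theorem

A *nested bid* is a non-empty list $(T_1,c_1),\dots,(T_r,c_r)$ with
$$\varnothing\ne T_1\subsetneq\dots\subsetneq T_r\qquad\text{and}\qquad0<c_1<\dots<c_r.$$

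**The nested mechanism.** Choose a set $W$ of winners, and one pair from the bid of each, so that the chosen bundles are disjoint and the sum of the chosen values is maximum. Break ties between sets $W$ by a fixed order on the subsets of $[n]$. Each winner receives *only his first bundle $T_1$*, whichever pair was chosen.

To define prices, fix the bids of a player's opponents. Let $p(T)$ be the decrease in the maximum total value they can obtain when the goods of $T$ are withdrawn. Call a pair $(T,c)$ *winning* if the player would be in $W$ after bidding that pair alone. A pair is winning if $c>p(T)$, and is not if $c<p(T)$. It stays winning if its bundle shrinks or its value grows.

The best solution that includes the player is the best of those that use one of his pairs. So he is in $W$ exactly when one of his pairs is winning. In that case he pays the least $p(T)$ among his winning pairs. Losers pay nothing.

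> **Theorem 3.** *In the nested mechanism, for every candidate set, the bids with $T_1=S$ and all values in $[a,b]$ form a safe set. Whenever all players make such bids, and in particular in undominated strategies,*
>
> - *$\mathrm{SW}\ge\mathrm{MSW}-2\min\{n,m\}\delta$ if all candidate sets are $\delta$-approximate;*
> - *$\mathrm{SW}\ge\mathrm{MSW}/\rho^2$ if all candidate sets are $\rho$-bounded.*

**Discussion.** The mechanism is deterministic and uses neither $\delta$ nor $\rho$. Like VCG, it requires exact winner determination. It coincides with VCG on single-pair bids, and the truthful pair is weakly dominant for a player who knows his value. A Knightian player may still pad, but dominance now requires him to put his true bundle first in the list.

**Proof.** Let $B$ be a bid outside the stated set. If $T_1\not\supseteq S$, then $B$ earns at most $0$. The bid $(S,a)$ earns at least $0$, and strictly more when the opponents' values are small enough.

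Suppose that $T_1\supseteq S$. We transform $B$ into a bid $B'$ in three steps. For any list of pairs, define its payoff to be $\theta$ minus the least price of a winning pair, or $0$ if no pair is winning. For $B$ and $B'$ this is the player's utility. No step lowers the payoff, for any $\theta\in K$.

1. *Lower every value above $b$ to $b$.* Only pairs with $p(T)\ge b$ can stop winning. A player who paid less than $b$ is unaffected, and so is a loser. A player who paid at least $b$ had payoff at most $0$, and now either loses or pays at most $b$.

2. *Raise every value below $a$ to $a$, and prepend $(S,a)$ if $T_1\ne S$.* Winning pairs stay winning, and every new winning pair has $p(T)\le a$. So a winner pays no more than before, and a new winner pays at most $\theta$.

3. *Delete each pair whose value equals that of the preceding pair.* Whenever a deleted pair is winning, the first pair with the same value is winning too, at no higher price.

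The result $B'$ is a nested bid in the stated set. At least one of the following cases holds, and in each we exhibit a strict improvement.

- If $c_r>b$, let all opponents bid $([m],p)$ with $b<p<c_r$. Then $B$ wins at a loss, and $B'$ loses.
- If $T_1\ne S$, let all opponents bid $(\{e\},2c_r)$ with $e\in T_1\setminus S$. Then $B$ loses, and $B'$ wins for free.
- If $T_1=S$ and $c_1<a$, let the opponents bid $(\{e'\},p)$ with $e'\in S$ and $c_1<p<a$. If $r\ge2$, let one of them instead bid $(\{e\},2c_r)$ with $e\in T_2\setminus S$. Then $B$ loses, and $B'$ wins at price $p<\theta$.

So $B'$ dominates $B$, and the stated set is safe.

Finally, let all players bid in these sets. Let $W^*$ be a set of winners attaining MSW, let $c_i$ be the value chosen for $i\in W$, and let $c_{i,1}$ be the first value in $i$'s bid. The first bundles of the players in $W^*$ are their true bundles, and so are disjoint. Hence
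$$\sum_{i\in W}c_i\ge\sum_{i\in W^*}c_{i,1}.$$
Every value in $i$'s bid is within an additive $\delta$, respectively a factor $\rho$, of $\theta_i^*$. Since $|W|$ and $|W^*|$ are at most $\min\{n,m\}$, both bounds follow. ∎
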